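# A Short Regret Analysis of Lasso Bandit under Compatibility on the Optimal Arm

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the sparse linear contextual bandit under a margin condition. Lee, Hwang and Oh (2025) showed that their algorithm FS-WLasso attains $\mathcal O(\mathrm{poly}\log dT)$ regret when the compatibility condition is assumed only for the optimal arm. We give a short, self-contained proof of their theorem. It covers the same algorithm, input parameters and margin exponents, and its explicit bound is no larger in any term. The proof discards the rounds with a small gap before applying any concentration inequality. The remaining optimal features form a sum of independent matrices, and a deterministic argument shows that the algorithm's Gram matrix always dominates this sum. Sub-optimal selections never have to be counted.

## 1 Introduction

In a linear contextual bandit, an agent repeatedly chooses among $K$ arms described by feature vectors in $\mathbb R^d$. The mean reward of an arm is the inner product of its feature with an unknown parameter $\beta^*$. When $\beta^*$ has only $s_0\ll d$ non-zero entries, the Lasso can estimate it at a cost logarithmic in $d$, provided that the Gram matrix of the selected features satisfies the compatibility condition. This proviso is the main difficulty, because the selected features depend on earlier estimates.

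Many analyses resolve it by assuming that the contexts are diverse under every greedy policy. Lee et al. (2025, Theorem 2) showed that, under a margin condition, compatibility for the optimal arm alone is enough. Their proof couples three random processes: the estimation error, the number of sub-optimal selections, and a predictable bound on that number. It uses one proposition and twenty lemmas.

**Question:** *Can the same guarantee be proved without tracking the mistakes of the algorithm?*

We show that it can. Our contributions are the following.

- We prove the regret bound of FS-WLasso for every margin exponent $\alpha\in(0,\infty]$ (Theorem 1). The only outside results used are Ville's inequality and Hoeffding's lemma.
- We replace the coupled processes by one matrix inequality, $V_n\succeq G_n$. Here $V_n$ is the algorithm's Gram matrix and $G_n$ is a sum of independent matrices. The regret is likewise dominated by a sum of independent variables.
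- We treat forced and greedy samples in a single Gram matrix estimate, valid from the first greedy round. No separate burn-in analysis is needed.

### 1.1 Related Literature

**Table 1:** The two proofs of the regret bound of FS-WLasso.

| Step | Lee et al. (2025) | This work |
|---|---|---|
| Gram matrix | Separate bounds for forced and optimal features, minus a penalty per mistake | One bound for an independent sum |
| Number of mistakes | Time-uniform Freedman inequality | Not needed |
| Induction | On a sum of powers of past errors, after a burn-in phase | $V_n\succeq G_n$, from $n=0$ |
| Error to regret | Summation by parts against the mistake count | Chernoff bound for independent variables |
| Sum for $\alpha>1$ | Two cases, with integration by parts | One substitution |

Lasso bandits under diversity assumptions were studied by Oh et al. (2021), Li et al. (2021) and Ariu et al. (2022), among others. For the theorem considered here, the original proof is the only one we know of.

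Our ingredients have clear precedents. Goldenshluger and Zeevi (2013) and Bastani and Bayati (2020) use large-gap rounds as a source of well-behaved samples, with the help of a separate forced-sample estimator. Li et al. (2021) use such rounds in the single-parameter setting. The closest precedent for our induction is the low-dimensional analysis of a randomly initialized greedy policy by Bastani et al. (2021); see also the warm-start argument of Kannan et al. (2018). These works assume that large-gap contexts are well conditioned, or obtain this from perturbed contexts.

Papini et al. (2021, Appendix C.4) use the margin condition to discard small-gap contexts from a minimum-eigenvalue bound for LinUCB. Our truncation is the analogue for the compatibility constant. What we add is the observation that truncation and the large-gap argument together give the full theorem of Lee et al.

The Lasso inequality and the perturbation bound for compatibility constants are textbook results (Bühlmann and van de Geer, 2011). The line-crossing and peeling arguments are also standard (Garivier, 2013; Howard et al., 2020). We include their proofs. The algorithm and its numerical constants are those of Lee et al.

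## 2 Preliminaries

**Notations.** For a vector or a matrix, $\|\cdot\|_\infty$ is the largest absolute entry. The vector $u_S$ agrees with $u$ on $S$ and vanishes elsewhere. We write $M\succeq M'$ if $M-M'$ is positive semi-definite. A variable $\xi$ is $c$-sub-Gaussian if $\mathbb E e^{\theta\xi}\le e^{\theta^2c^2/2}$ for all real $\theta$.

**Problem Setting.** The context tuples $(x_{t,1},\dots,x_{t,K})$ are i.i.d. over rounds, with arbitrary dependence among arms. In round $t$ the agent sees the tuple and selects an arm $a_t$. It receives $r_t=x_t^\top\beta^*+\eta_t$, where $x_t:=x_{t,a_t}$. The noise $\eta_t$ is $\sigma$-sub-Gaussian, with $\sigma>0$, conditionally on the past and on the current contexts and action. The support of $\beta^*$ is $S_0$, and $s_0=|S_0|$.

Let $a_t^*$ maximize $x_{t,k}^\top\beta^*$ over $k$, and put $x_t^*:=x_{t,a_t^*}$. The gap and the regret are
$$
\Delta_t=\min_{k\ne a_t^*}(x_t^*-x_{t,k})^\top\beta^*,\qquad
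\mathrm{reg}_t=(x_t^*-x_t)^\top\beta^*,\qquad
R(T)=\sum_{t=1}^T\mathrm{reg}_t .
$$
The compatibility constant of a symmetric matrix $M$ is
$$
\phi^2(M)=\min\{s_0\,u^\top Mu:\ \|u_{S_0}\|_1=1,\ \|u\|_1\le4\}.
$$
By its definition, $\phi^2$ is monotone for $\succeq$, superadditive and positively homogeneous. Since $|u^\top Mu|\le\|M\|_\infty\|u\|_1^2$, it also satisfies
$$
\phi^2(M')\ge\phi^2(M)-16s_0\|M-M'\|_\infty. \tag{1}
$$

### 2.1 Assumptions

**Assumption 1 (Boundedness).** All features satisfy $\|x_{t,k}\|_\infty\le x_{\max}$, and $\|\beta^*\|_1\le b$.

**Assumption 2 ($\alpha$-margin condition).** There are $\alpha>0$ and $\Delta_*>0$ such that $\mathbb P(\Delta_t\le u)\le(u/\Delta_*)^\alpha$ for all $u>0$. For $\alpha=\infty$, this means that $\Delta_t\ge\Delta_*$ almost surely.

**Assumption 3 (Compatibility condition on the optimal arm).** The matrix $\Sigma^*=\mathbb E[x_t^*x_t^{*\top}]$ satisfies $\phi^2(\Sigma^*)\ge\phi_*^2>0$.

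**Discussion of assumptions.** These are exactly the assumptions of Lee et al. Let $\Sigma=\frac1K\sum_k\mathbb E[x_{t,k}x_{t,k}^\top]$. Since $\Sigma\succeq\Sigma^*/K$, the ratio $\rho:=\phi_*^2/\phi^2(\Sigma)$ lies in $(0,K]$.

## 3 Forced Sampling then Weighted Loss Lasso

### 3.1 Algorithm: FS-WLasso

The inputs are an integer $M_0$, a weight $w$ and penalties $\lambda_t$. Put $w_t=w$ for $t\le M_0$ and $w_t=1$ afterwards.

1. *Forced sampling stage* ($t\le M_0$). Draw $a_t$ uniformly, independently of the contexts and the past.
2. *Greedy selection stage* ($t>M_0$). Choose $a_t\in\arg\max_k x_{t,k}^\top\hat\beta_{t-1}$, where
$$
\hat\beta_t\in\arg\min_\beta\ \sum_{i=1}^t w_i(r_i-x_i^\top\beta)^2+\lambda_t\|\beta\|_1 .
$$

### 3.2 Regret Bound of FS-WLasso

Fix $\delta\in(0,1]$ and define
$$
\kappa=\frac{x_{\max}^2s_0}{\phi_*^2},\qquad
h=\frac{\Delta_*}{(80\kappa)^{1/\alpha}},\qquad
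A=100\sigma\kappa,\qquad
L(u)=2\log\log 2u+\log\frac{7d}\delta .
$$
Testing $\phi^2(\Sigma^*)$ on a coordinate vector shows that $\kappa\ge1$. The function $L$ is positive and increasing for $u\ge1$. The ratio $L(u)/u$ is decreasing for $u\ge2$, because there $uL'(u)=2/\log 2u<L(u)$. By Assumption 2,
$$
\mathbb P(\Delta_t<h)\le\frac1{80\kappa}. \tag{2}
$$

**Theorem 1 (Regret Bound of FS-WLasso).** *Under Assumptions 1–3, let $\tau\ge2$ and $M_0$ satisfy*
$$
\tau_0:=\min\Big\{\tau,\frac{M_0}{\rho^2}\Big\}\ \ge\ \max\Big\{\frac{A^2}{h^2}L(\tau),\ 2048\kappa^2\log\frac{2d^2}\delta\Big\}. \tag{3}
$$
*Run FS-WLasso with $w=\sqrt{\tau/M_0}$ and*
$$
\lambda_{M_0+n}=4\sigma x_{\max}\Big(\sqrt{2\tau\log(2d/\delta)}+2^{3/4}\sqrt{nL(n)}\Big),
$$
*where $nL(n)=0$ at $n=0$. Then, with probability at least $1-4\delta$, every $T\ge2$ satisfies*
$$
R(T)\le 2x_{\max}bM_0+I_\tau+I_T,
$$
*where*
$$
I_\tau=\frac{h\tau}{64\kappa}+4h\log\frac1\delta,\qquad
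I_T=\begin{cases}
\dfrac{5A^{1+\alpha}}{2(1-\alpha)\Delta_*^\alpha}\,T^{\frac{1-\alpha}2}L(T)^{\frac{1+\alpha}2}, & 0<\alpha<1,\\[3mm]
\dfrac{5A^2}{4\Delta_*}\,L(T)\log T, & \alpha=1,\\[3mm]
\dfrac{5\alpha}{(\alpha-1)^2}\cdot\dfrac{A^2(80\kappa)^{\frac1\alpha-1}}{\Delta_*}\,L(\tau), & 1<\alpha<\infty,
\end{cases}
$$
*and $I_T=0$ for $\alpha=\infty$.*

**Discussion of Theorem 1.** The parameters in the formal version of Theorem 2 of Lee et al. (their Appendix E.2) satisfy (3), as we check in Appendix B. Their proof gives probability $1-5\delta$, the term
$$
I_\tau=\frac{h(\tau+1)}{64\kappa}+4\Delta_*\log\frac1\delta,
$$
and the above $I_T$ with $4A$ in place of $A$. Theorem 1 therefore implies their bound term by term. Replacing $\delta$ by $\delta/4$ gives confidence $1-\delta$.

Lee et al. pass to $\mathcal O$-notation by substituting $\tau=\mathcal O((\sigma\kappa/h)^2\log(d/\delta))$ and $L(\tau)=\mathcal O(\log(d/\delta))$, and by absorbing the additive $\log(1/\delta)$ term. The same step here gives their three cases of $I_T$ and
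$$
I_\tau=\mathcal O\big(\sigma^2\Delta_*^{-1}\kappa^{1+1/\alpha}\log(d/\delta)\big).
$$
In both papers this step hides a factor $80^{1/\alpha}$. It also treats $h/\sigma$ and $\log(\sigma\kappa/h)/\log(d/\delta)$ as bounded, which they are when $\sigma,x_{\max},\Delta_*,\phi_*,\alpha$ are fixed. Theorem 1 itself needs no such convention.

### 3.3 Technical Challenges and Sketch of Proof

The obstacle is that the set of rounds in which the optimal arm is selected depends on the whole history. We work with a subset that depends only on the contexts, namely the rounds with $\Delta_t\ge h$.

By (1) and (2), deleting all other rounds lowers the compatibility constant of $\Sigma^*$ by at most $\phi_*^2/5$. Hence the forced samples and the large-gap optimal features form an independent sum $G_n$ whose compatibility constant grows linearly.

As long as the true Gram matrix dominates $G_n$, the Lasso is accurate enough to make the next instantaneous regret smaller than $h$. If the next gap is at least $h$, the optimal arm is therefore selected, and both matrices receive the same increment. Otherwise $G_n$ receives nothing. In either case the domination persists. Appendix A gives the complete proof.

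**Remark 1.** The truncation shows that, under the margin condition, Assumption 3 is equivalent to compatibility of $\mathbb E[x_t^*x_t^{*\top}\mathbf 1\{\Delta_t\ge h'\}]$ for some $h'>0$. One direction is (7) below, with $h'=h$. The other follows from monotonicity. Note that the threshold $h$ depends on $s_0$.

## 4 Conclusion

The regret bound of FS-WLasso follows from comparing its Gram matrix and its regret with two sums of independent terms. The margin condition enters once in each comparison, and the feedback between estimates and actions is handled deterministically. We have not revisited the other results of Lee et al., which concern diversity assumptions and a second algorithm.

# Appendix

## A Regret Bound of FS-WLasso

We use two classical facts.

- **Ville's inequality (1939).** If $(U_t)$ is adapted to $(\mathcal G_t)$ and $\mathbb E[e^{U_t}\mid\mathcal G_{t-1}]\le1$ for all $t$, then $\mathbb P(\exists n:\sum_{t\le n}U_t>\ell)\le e^{-\ell}$.
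- **Hoeffding's lemma (1963).** If $|X|\le c$, then $X-\mathbb EX$ is $c$-sub-Gaussian.

The hypotheses of Theorem 1 are in force throughout. In particular $\tau\ge2048\log2$, so $\log2\tau\ge2$ and $L(\tau)\ge4$.

### A.1 Proposition 1

Define
$$
z_t=\begin{cases}x_t,&t\le M_0,\\ x_t^*\,\mathbf 1\{\Delta_t\ge h\},&t>M_0,\end{cases}
\qquad
G_n=\sum_{t\le M_0+n}w_tz_tz_t^\top,\qquad
V_n=\sum_{t\le M_0+n}w_tx_tx_t^\top .
$$
The vectors $z_t$ are independent, since each depends only on the contexts of its own round and, if $t\le M_0$, on that round's random draw.

Put $m=\sqrt{\tau\tau_0}$ and $f(u)=A\sqrt{L(u)/u}$, and define the deterministic radii
$$
\varepsilon_n=\begin{cases}A\sqrt{L(\tau)/\tau_0},&0\le n\le\tau,\\ f(n),&n>\tau.\end{cases}
$$
Condition (3) gives $f(\tau)\le\varepsilon_0\le h$. Since $f$ is decreasing, $\varepsilon_n\le h$ for all $n$.

The following lemmas are proved in Appendix A.3.

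**Lemma 1 (Truncated Gram matrix).** *With probability at least $1-\delta$, we have $\phi^2(G_n)\ge\phi_*^2(m+n)/2$ for all $n\ge0$.*

**Lemma 2 (Noise).** *With probability at least $1-2\delta$, we have $\|\sum_{i\le t}w_i\eta_ix_i\|_\infty\le\lambda_t/4$ for all $t\ge M_0$.*

**Lemma 3 (Lasso error).** *On the event of Lemma 2, $\|\hat\beta_{M_0+n}-\beta^*\|_1\le2s_0\lambda_{M_0+n}/\phi^2(V_n)$ whenever $\phi^2(V_n)>0$.*

**Proposition 1.** *On the events of Lemmas 1 and 2, every $n\ge0$ satisfies*
$$
V_n\succeq G_n\qquad\text{and}\qquad
\mathrm{reg}_{M_0+n+1}\le Y_n:=\varepsilon_n\mathbf 1\{\Delta_{M_0+n+1}<\varepsilon_n\}.
$$

*Proof.* We have $V_0=G_0$. Suppose that $V_n\succeq G_n$, and put $t=M_0+n+1$ and $N=\max\{n,\tau\}$. Since $4(\sqrt2+2^{3/4})<12.5$, we have $\lambda_{t-1}<12.5\,\sigma x_{\max}\sqrt{NL(N)}$.

The greedy rule gives $(x_t^*-x_t)^\top\hat\beta_{t-1}\le0$. Hölder's inequality and Lemmas 3 and 1 then yield
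$$
\mathrm{reg}_t\le2x_{\max}\|\hat\beta_{t-1}-\beta^*\|_1
\le\frac{8x_{\max}s_0\lambda_{t-1}}{\phi_*^2(m+n)}
<\frac{A\sqrt{NL(N)}}{m+n}\le\varepsilon_n .
$$
The last step uses $m+n\ge m$ if $n\le\tau$, and $m+n\ge n$ otherwise.

If $a_t\ne a_t^*$, then $\Delta_t\le\mathrm{reg}_t<\varepsilon_n\le h$, so $\mathrm{reg}_t\le Y_n$ and $z_t=0$. If $a_t=a_t^*$, then $\mathrm{reg}_t=0$ and $z_t\in\{0,x_t\}$. In both cases $x_tx_t^\top\succeq z_tz_t^\top$, and hence $V_{n+1}\succeq G_{n+1}$. ∎

### A.2 Proof of Theorem 1

Each forced round costs at most $2x_{\max}b$. By Proposition 1, with probability at least $1-3\delta$,
$$
R(T)\le2x_{\max}bM_0+\sum_{0\le n<T}Y_n\qquad\text{for all }T .
$$
If $\alpha=\infty$, every $Y_n$ vanishes almost surely and we are done. Assume $\alpha<\infty$.

The variables $Y_n$ are independent and lie in $[0,h]$. Since $e^{y/4}\le1+0.3y$ on $[0,1]$, Ville's inequality applies to $U_n=(Y_n-1.2\,\mathbb EY_n)/(4h)$. Thus, with probability at least $1-\delta$,
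$$
\sum_{n<T}Y_n\le1.2\sum_{n<T}\mathbb EY_n+4h\log\frac1\delta\qquad\text{for all }T. \tag{4}
$$

At most $\tau+2$ indices satisfy $n<\tau+1$, and each has $\mathbb EY_n\le h/(80\kappa)$ by (2). Since $1.2(\tau+2)\le1.25\,\tau$, these indices and the last term of (4) together contribute at most $I_\tau$.

For $n\ge\tau+1$, Assumption 2 gives $\mathbb EY_n\le f(n)^{1+\alpha}/\Delta_*^\alpha$. Such indices occur only if $T>\tau$, and their expectations sum to at most
$$
J=\Delta_*^{-\alpha}\int_\tau^Tf(u)^{1+\alpha}\,du .
$$
It remains to show that $J\le\frac45I_T$.

*Case $\alpha\le1$.* Bound $L(u)$ by $L(T)$. The remaining integral $\int_\tau^Tu^{-(1+\alpha)/2}du$ is at most $\frac2{1-\alpha}T^{(1-\alpha)/2}$ if $\alpha<1$, and at most $\log T$ if $\alpha=1$. This gives the claim.

*Case $\alpha>1$.* Substitute $u=\tau e^y$. Then
$$
L(u)=L(\tau)+2\log\Big(1+\frac y{\log2\tau}\Big)\le L(\tau)+y\le L(\tau)\Big(1+\frac y4\Big). \tag{5}
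$$
In particular $f(u)^2\le f(\tau)^2(1+y/4)e^{-y}\le h^2e^{-y/2}$. Write $f^{1+\alpha}=f^{\alpha-1}f^2$ and note that $f(u)^2du=A^2L(u)\,dy$. Using (5) once more,
$$
J\le\frac{A^2h^{\alpha-1}L(\tau)}{\Delta_*^\alpha}\int_0^\infty\Big(1+\frac y4\Big)e^{-(\alpha-1)y/4}dy
=\frac{A^2h^{\alpha-1}L(\tau)}{\Delta_*^\alpha}\cdot\frac{4\alpha}{(\alpha-1)^2}.
$$
This equals $\frac45I_T$, because $h^{\alpha-1}/\Delta_*^\alpha=(80\kappa)^{1/\alpha-1}/\Delta_*$. The total failure probability is at most $4\delta$. ∎

### A.3 Proofs of Technical Lemmas

Both probabilistic lemmas follow from one bound. Let $(\xi_t)$ be adapted and conditionally $c_t$-sub-Gaussian, with deterministic $c_t$, and fix $v,\ell>0$. Apply Ville's inequality to $\pm\theta\xi_t-\theta^2c_t^2/2$ with $\theta=\sqrt{2\ell/v}$. With probability at least $1-2e^{-\ell}$,
$$
\Big|\sum_{t\le n}\xi_t\Big|\le\Big(v+\sum_{t\le n}c_t^2\Big)\sqrt{\frac\ell{2v}}\qquad\text{for all }n. \tag{6}
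$$
Note also that $\sum_{t\le M_0+n}w_t^2=\tau+n$.

*Proof of Lemma 1.* Let $t>M_0$. By (2), $\|\Sigma^*-\mathbb E[z_tz_t^\top]\|_\infty\le x_{\max}^2/(80\kappa)=\phi_*^2/(80s_0)$. Hence (1) gives
$$
\phi^2(\mathbb E[z_tz_t^\top])\ge\tfrac45\phi_*^2. \tag{7}
$$
The forced rounds contribute $wM_0\Sigma$ to $\mathbb EG_n$, and $\phi^2(wM_0\Sigma)=\phi_*^2\sqrt{\tau M_0}/\rho\ge\phi_*^2m$. By superadditivity,
$$
\phi^2(\mathbb EG_n)\ge\phi_*^2\Big(m+\frac{4n}5\Big).
$$

By Hoeffding's lemma, each entry of $w_t(z_tz_t^\top-\mathbb E[z_tz_t^\top])/x_{\max}^2$ is $w_t$-sub-Gaussian. These matrices are independent. Apply (6) to each of the $d^2$ entries with $v=\tau$ and $\ell=\log(2d^2/\delta)$, and recall from (3) that $\ell\le\tau_0/(2048\kappa^2)$. With probability at least $1-\delta$, for all $n\ge0$,
$$
16s_0\|G_n-\mathbb EG_n\|_\infty
\le16\kappa\phi_*^2(2\tau+n)\sqrt{\frac\ell{2\tau}}
\le\phi_*^2\,\frac{2\tau+n}4\sqrt{\frac{\tau_0}\tau}
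\le\phi_*^2\Big(\frac m2+\frac n4\Big).
$$
The lemma follows from (1), since $\frac45-\frac14\ge\frac12$. ∎

*Proof of Lemma 2.* For each coordinate $j$, the variables $\xi_t=w_t\eta_t(x_t)_j/(\sigma x_{\max})$ are conditionally $w_t$-sub-Gaussian.

For the forced rounds, use (6) with $v=\tau$ and $\ell=\log(2d/\delta)$. With probability at least $1-\delta$, every coordinate satisfies $|\sum_{t\le M_0}\xi_t|\le\sqrt{2\tau\log(2d/\delta)}$.

For the greedy rounds, use (6) with $v=2^k$ and $\ell=L(2^k)$, for each $k\ge0$. If $v\le n<2v$, it gives
$$
\Big|\sum_{t=M_0+1}^{M_0+n}\xi_t\Big|\le\frac{v+n}{\sqrt{2v}}\sqrt{L(v)}\le\frac32\sqrt{nL(n)}\le2^{3/4}\sqrt{nL(n)}.
$$
The failure probability over all $j$ and $k$ is at most
$$
\sum_{k\ge0}2de^{-L(2^k)}=\frac{2\delta}{7(\log2)^2}\cdot\frac{\pi^2}6<\delta .
$$
Adding the two bounds and multiplying by $\sigma x_{\max}$ gives $\lambda_{M_0+n}/4$. ∎

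*Proof of Lemma 3.* Write $\lambda=\lambda_{M_0+n}$, $u=\hat\beta_{M_0+n}-\beta^*$ and $a=\|u_{S_0}\|_1$. Comparing the objective at the minimizer with its value at $\beta^*$ gives
$$
u^\top V_nu\le2u^\top\sum_{t\le M_0+n}w_t\eta_tx_t+\lambda\big(\|\beta^*\|_1-\|\beta^*+u\|_1\big)
\le\frac\lambda2\|u\|_1+\lambda\big(2a-\|u\|_1\big).
$$
Thus $u^\top V_nu+\frac\lambda2\|u\|_1\le2\lambda a$. In particular $\|u\|_1\le4a$, so $u^\top V_nu\ge\phi^2(V_n)a^2/s_0$. Therefore
$$
\frac\lambda2\|u\|_1\le2\lambda a-\frac{\phi^2(V_n)}{s_0}a^2\le\frac{\lambda^2s_0}{\phi^2(V_n)},
$$
where the last step maximizes over $a$. ∎

## B Discussion on the Input Parameters

We verify that the parameters of Lee et al. satisfy (3). In our notation they take
$$
C_2=\max\Big\{2,\frac{16A^2}{h^2}\Big\},\qquad
q=\log\frac{7d}\delta+2\log\log\frac{28dC_2^2}\delta,
$$
$$
\tau=\max\Big\{C_2q,\ 2048\kappa^2\Big(\log\frac{d^2}\delta+2\log64\kappa\Big)\Big\}.
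$$
Their $w$ and $\lambda_t$ are those of Theorem 1. Their $M_0$ is $\rho^2$ times the right-hand side of (3), which we round up to an integer. So only $\tau$ needs checking.

Since $\kappa\ge1$, we have $\tau\ge2048\kappa^2\log(2d^2/\delta)$. Next, $q\ge L(C_2)\ge1$ and $\log(2C_2q)\le q\log2C_2$, so $L(C_2q)\le L(C_2)+2\log q\le2q$. As $L(u)/u$ is decreasing,
$$
\frac{L(\tau)}\tau\le\frac{L(C_2q)}{C_2q}\le\frac2{C_2}\le\frac{h^2}{A^2}.
$$
This proves (3).

**Remark 2 (Small noise).** The main-text statement of Lee et al. leaves $\tau$ unspecified. If $\tau$ is at least the right-hand side of (3) and $M_0=\lceil\rho^2\tau\rceil$, the term $h\tau/(64\kappa)$ can be replaced by one with the stated dependence on $\sigma$, however small $\sigma$ is.

Indeed, now $\tau_0=\tau$, so $\varepsilon_n\le f(\tau)$ for all $n$. With $u=\min\{\tau,T\}$, the expectations in (4) with $n<\tau+1$ sum to at most $2uf(\tau)^{1+\alpha}/\Delta_*^\alpha$. For $\alpha<1$, this is at most $I_T$, because $f(\tau)\le f(u)$. For $\alpha\ge1$, it is at most
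$$
\frac{2A^2h^{\alpha-1}L(\tau)}{\Delta_*^\alpha}=\mathcal O\big(\sigma^2\Delta_*^{-1}\kappa^{1+1/\alpha}L(\tau)\big),
$$
with a universal constant.
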